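# SQ Complexity of Non-Gaussian Component Analysis with Arbitrary Sets of Hidden Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Non-Gaussian Component Analysis (NGCA) in the Statistical Query (SQ) model when the hidden direction is known to lie in a given set $S$. If the non-Gaussian component $A$ matches moments and has finite chi-squared norm, then any large set of nearly orthogonal directions is hard. Diakonikolas, Kane, Ren and Sun removed the chi-squared assumption for a uniformly random direction. We ask which sets of directions allow its removal, and find that the answer is governed by Hausdorff dimension.

Our main result bounds the SQ complexity from both sides, for every $A$ and every compact $S$, by a Hausdorff content of $S$ whose gauge is determined by $A$. For subgaussian $A$, the bounds agree up to a polynomial in the tolerance and logarithms in the gauge. We also show that the complexity jumps from one query to exponentially many as $\dim S+\dim A$ crosses $1$. For sets of finite length, rectifiability decides. Finally, we determine exactly which bounded centered i.i.d. priors are hard under moment matching alone, and we remove the chi-squared assumption from the lower bound for sparse NGCA.

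## 1 Introduction

In Non-Gaussian Component Analysis (NGCA) [BKSSM06], a high-dimensional distribution is Gaussian except along one unknown direction, which must be detected or found. Its hardness in the Statistical Query model underlies many lower bounds in learning and robust statistics. This paper examines how that hardness depends on the set of possible directions.

**SQ Model.** In this model, due to Kearns [Kea98], an algorithm sees approximate expectations instead of samples.

**Definition 1.1 (SQ Model).** For a distribution $D$, the oracle $\mathrm{STAT}(\tau)$ receives a Borel function $f$ with values in $[-1,1]$ and returns a number within $\tau$ of $\mathbf E_D[f]$. An SQ algorithm accesses $D$ only through this oracle. It may be adaptive and randomized.

We allow each sample to carry a label, which costs nothing in the proof of our main result.

**Definition 1.2 (Hidden-Direction Distribution).** Let $A$ be the law of a pair $(a,y)\in\mathbb R^2$, and let $g\sim\mathcal N_n$ be an independent standard Gaussian in $\mathbb R^n$. For $v\in\mathbb S^{n-1}$, let $P^A_v$ be the law of $(av+g-\langle g,v\rangle v,\;y)$. Let $P_0$ be the law of $(g,y)$.

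If $y$ is constant, we call $A$ *unlabeled* and view it as a distribution on $\mathbb R$. This is ordinary NGCA. If $a$ is standard Gaussian, we obtain an arbitrary Gaussian single-index model, with or without noise.

**Definition 1.3 (NGCA over a Set of Directions).** For nonempty $S\subseteq\mathbb S^{n-1}$, let $Q_\tau(A,S)$ be the least number of calls to $\mathrm{STAT}(\tau)$ that distinguish

- $H_0$: $D=P_0$, from
- $H_1$: $D=P_v^A$ for some $v\in S$,

with success probability $2/3$ in every case. For a prior $\pi$, define $Q_\tau(A,\pi)$ likewise, averaging the success probability under $H_1$ over $v\sim\pi$.

Suppose that $A$ is unlabeled and matches the first $d$ Gaussian moments. Diakonikolas, Kane and Stewart [DKS17] showed that any large finite set with pairwise inner products at most $\gamma$ in absolute value is hard, at tolerance about $\gamma^{(d+1)/2}\sqrt{\chi^2(A,\mathcal N_1)}$. Diakonikolas, Kane, Ren and Sun [DKRS23] eliminated the chi-squared factor. For fixed even $d$, small fixed $\delta>0$ and the *uniform* prior, they proved

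$$Q_\tau\ge 2^{n^{\Omega(\delta)}}\qquad\text{for}\qquad \tau=O_d\big(n^{-(1/4-\delta)d}\big).\tag{1}$$

The passage from a finite set to the whole sphere is essential. If $A$ has an atom at $a_0$ and $S$ is countable, then the hyperplanes $\{\langle v,x\rangle=a_0\}$, $v\in S$, form a null set. Its indicator solves the problem with one query. Vempala and Wilmes [VW19] observed a similar effect for finite classes of noiseless real-valued functions. In particular, (1) is false for the hypercube and for the finite sets used in lower bounds for sparse estimation. This raises the following question.

> *How large must the set of hidden directions be for NGCA to be SQ-hard, when the chi-squared norm is huge or infinite?*

To our knowledge, this question has not been studied. The extension of (1) to labeled data [DIKR25] also uses the uniform prior, and the characterizations for index models in [DPLB24, LM26] concern unrestricted directions. Results for structured priors [DKKPP22, CMZZ25] need square-integrable likelihood ratios.

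### 1.1 Our Results

#### 1.1.1 Main Result

Under $P^A_v$, the pair $(\langle u,x\rangle,y)$ has law $A_\rho$, where $\rho=\langle u,v\rangle$ and

$$A_\rho=\text{law of }\big(\rho a+\sqrt{1-\rho^2}\,Z,\;y\big),\qquad Z\sim\mathcal N_1\text{ independent}.$$

Under $P_0$ it has law $A_0$. The best advantage of a test of size $\beta$ on this projection is

$$\Delta(\rho,\beta)=\sup\big\{\mathbf E_{A_\rho}[f]-\mathbf E_{A_0}[f]\;:\;f:\mathbb R^2\to[0,1],\ \mathbf E_{A_0}[f]\le\beta\big\}.$$

We cover $S$ by the caps $\mathrm{Cap}(u,\rho)=\{v:|\langle u,v\rangle|>\rho\}$ and charge each cap the size of a test that detects it.

**Definition 1.4 (Content).** A *cover* of $S$ is a countable family of unit vectors $u_i$, thresholds $\rho_i\in[0,1)$, sizes $\beta_i\in(0,1]$ and weights $w_i\ge0$ such that $\sum_iw_i\mathbf 1_{\mathrm{Cap}(u_i,\rho_i)}\ge1$ on $S$. With $\ell(\beta)=\log_2^2(2/\beta)$, set

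$$\mathcal C_\eta(A,S)=\inf\Big\{\sum_iw_i\beta_i\;:\;\Delta(\rho_i,\beta_i)\ge\eta\text{ for all }i\Big\},$$

$$\mathcal C^*_\eta(A,S)=\inf\Big\{\sum_i\frac{w_i\beta_i}{\ell(\beta_i)}\;:\;\Delta(\rho_i,\beta_i)\ge\frac{\eta}{\ell(\beta_i)}\text{ for all }i\Big\}.$$

The infima are over covers, and $\inf\emptyset=\infty$.

If $A$ has an atom, a cap of small radius $r$ costs about $r$, so $\mathcal C_\eta$ is a one-dimensional Hausdorff content. If $A$ is a Cantor measure of dimension $t$, the cost is about $r^{1-t}$.

**Theorem 1.5 (Main Result).** *There are universal constants $c,C>0$ such that the following holds for all $n$, $A$ and $S$, all $B\ge1$ and all $\tau,\eta\in(0,1)$.*

*(i) If $\Pr_A[|a|\ge B]\le\eta/4$, then*
$$Q_{\eta/8}(A,S)\le 1+CB\eta^{-2}\,\mathcal C_\eta(A,S).$$

*(ii) If $S$ is compact, $\Pr_A[|a|\ge B]\le c\tau^2$ and $\eta\le c\tau^5e^{-B^2}$, then*
$$Q_\tau(A,S)\ge\eta\,\mathcal C^*_\eta(A,S).$$

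The theorem assumes neither moment matching nor a density, and its constants do not depend on $n$. If $a$ is subgaussian, as in every Gaussian single-index model, then $e^{B^2}=\mathrm{poly}(1/\tau)$. Some gap between the two sides is unavoidable, since neither content can replace the other (Appendix B). When the chi-squared norm is finite, it affects the gap only through its logarithm.

**Corollary 1.6.** *Suppose that $\Pr_A[|a|\ge z]\le2e^{-z^2/K}$ for all $z\ge0$, and that $\chi^2(A,A_0)\le X$. For $\tau\le1/2$ there is $\eta=(\tau/\log(X+3))^{O_K(1)}$ such that, for every compact $S$,*
$$Q_\tau(A,S)\ge\eta\,\mathcal C_\eta(A,S)\qquad\text{and}\qquad Q_{\eta/8}(A,S)\le1+\eta^{-3}\,\mathcal C_\eta(A,S).$$

Feldman [Fel17] characterized the SQ complexity of general decision problems by fractional covers that range over all queries. Our results show that for NGCA it suffices, up to the stated losses, to consider maxima of one-dimensional tests.

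Moment matching alone permits heavy tails, and then $e^{B^2}$ can be large. For that setting we give a separate criterion, which extends (1) to arbitrary priors. Say that an unlabeled $A$ is *$(t,K)$-Frostman*, for $t\in[0,1)$ and $K\ge1$, if $A(I)\le K|I|^t$ for every interval $I$ of positive length. Every distribution is $(0,1)$-Frostman. For independent $u,v\sim\pi$ and $\rho=\langle u,v\rangle$, define

$$\mathcal E_{\gamma,t}(\pi)=\mathbf E\left[\mathbf 1\{|\rho|>\gamma\}\,\frac{e^{|\rho|/\gamma}}{(1-\rho^2)^{(1-t)/2}}\right].$$

**Theorem 1.7 (Moment Matching under an Arbitrary Prior).** *Let $d\ge2$ be even, and let $A$ be $(t,K)$-Frostman and match the first $d$ Gaussian moments. Let $0<\gamma\le1/(16d)$ and $\tau=8(8d\gamma)^{d/2}$. If $d_{\rm TV}(\pi,\pi')\le1/6$, then*
$$Q_\tau(A,\pi)\ge c\,\tau\big/\sqrt{K\,\mathcal E_{\gamma,t}(\pi')}.$$

We treat a single hidden direction throughout. Hidden subspaces of larger dimension, which [DKRS23] also covers, are not addressed.

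**Relation to LLL-based Algorithms.** The one-query algorithms need not be inefficient. Suppose that $A$ has an atom at $0$ and that $v$ is proportional to an integer vector with $b$-bit entries. Then a query that runs lattice reduction on a *single* sample succeeds, and it is computable in time $\mathrm{poly}(n,b)$ (Appendix A.4). This is the Lagarias–Odlyzko method [LO85, Fri86], which was used for one-sample regression in [GZ18].

#### 1.1.2 Applications

In the next three theorems, $A$ is unlabeled and matches the first $d$ Gaussian moments, with $d\ge2$ even. In the first two, $A$ and $\delta\in(0,1/8)$ are fixed and $n\to\infty$.

**A Phase Transition in Hausdorff Dimension.** Fix any nonempty compact $T\subseteq\mathbb S^{k-1}$. Let $W_1,\dots,W_N:\mathbb R^k\to\mathbb R^n$ be independent uniformly random linear isometries, where $N=\lceil e^{\sqrt n}\rceil$, and put $S_n=\bigcup_iW_iT$. This set is well spread at large scales and looks like $T$ at small scales.

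**Theorem 1.8 (Dimension Threshold).** *The following hold with probability $1-o(1)$.*

*(i) If $A$ gives mass $\alpha>0$ to a bounded set of upper box dimension at most $t$, and $\dim_HT<1-t$, then $Q_{\alpha/16}(A,S_n)=1$.*

*(ii) If $A$ is $(t,K)$-Frostman and $\dim_HT>1-t$, then (1) holds for $(A,S_n)$.*

*(iii) Suppose that $T$ has finite length and $A$ has an atom of mass $\alpha$. If $T$ is purely unrectifiable, then $Q_{\alpha/16}(A,S_n)=1$. Otherwise $Q_\tau(A,S_n)=\Theta(N)$ for every fixed $\tau\le\alpha/16$.*

Here length is one-dimensional Hausdorff measure, and a set is purely unrectifiable if it meets every $C^1$ curve in zero length. Taking $t=0$, the chi-squared assumption can be dropped when $\dim_HT>1$ and cannot be dropped when $\dim_HT<1$. For every $t$ and $d$, some $A$ satisfies the conditions on $A$ in both (i) and (ii): put a small mass on a $t$-dimensional Cantor measure and restore the moments with a bounded density [DK23, Lemma 8.18].

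**Priors with Independent Coordinates.** Let $\nu\ne\delta_0$ be a compactly supported distribution on $\mathbb R$ with mean zero. Let $\pi_n$ be the law of $z/\|z\|$ for $z\sim\nu^{\otimes n}$, conditioned on $z\neq0$. Call $\nu$ *thin* if every power $\nu^{\otimes j}$ is carried by a set of Hausdorff dimension zero.

**Theorem 1.9 (Dichotomy for I.I.D. Priors).** *If $\nu$ is thin, then $Q_{\alpha/16}(A,\pi_n)=1$ for every $n$ and every $A$ with an atom of mass $\alpha$. If $\nu$ is not thin, then (1) holds for $(A,\pi_n)$ for every $A$.*

Thus Rademacher coordinates are easy, whereas uniform or Cantor-distributed coordinates are hard.

**Sparse NGCA.** For $k$-sparse directions, the lower bound of [DKKPP22] applies at tolerance $O_d(k^{-(1-\epsilon)(d+1)/2})\sqrt{\chi^2(A,\mathcal N_1)}$. We remove the last factor.

**Theorem 1.10 (SQ Lower Bound for Sparse NGCA).** *Let $S$ be the set of $k$-sparse unit vectors, with $n\ge8k^2$. For every integer $1\le J\le k/(64d)$ and $\tau=8(32dJ/k)^{d/2}$,*
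$$Q_\tau(A,S)\ge c\,\tau\,k^{-1/4}(n/k^2)^{J/2}.$$

For fixed $d$ and $\epsilon$, large $k$ and $n\ge k^3$, this gives $n^{\Omega(k^\epsilon)}$ queries at tolerance $O_d(k^{-(1-\epsilon)d/2})$.

### 1.2 Technical Overview

The upper bound rests on merging tests. A test of size $\beta$ rarely fires under $H_0$, so about $\eta/\beta$ such tests can share one query. The number of queries is therefore controlled by the total size of the tests, however many there are.

For the lower bound, duality gives a prior that puts little mass on every cheap cap. We must show that a mixture of the $P_v^A$ over such a prior is close to $P_0$. Pairwise correlations do not suffice, because a negligible part of $A$ can make them enormous. We instead express the distance through a bounded concave function of the likelihood ratio, and apply Jensen's inequality on each hyperplane $\{\langle v,x\rangle=a\}$. It then suffices to bound the densities of the $A_\rho$ at $A$-typical points, for all $\rho$ at once.

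A maximal inequality gives such a bound at Gaussian-typical points, but $A$ may be singular. To transfer it, we use the semi-log-convexity of smoothed densities, a property also central to [EL18]. A density that is large at a point is large on a substantial set nearby. Hence a whole neighborhood of the bad points has small Gaussian measure. If $A$ gave noticeable mass to the bad points, that neighborhood would itself be a cheap test.

Theorem 1.7 combines the correlation formula of [DKS17], the truncation of [DKRS23], and Kaufman's energy method [Kau68] for Marstrand's projection theorem [Mar54]. Dimension one is a known threshold for a union of hyperplanes to have positive measure (see [Obe07]). The link to query complexity appears to be new.

## 2 Preliminaries

We write $c,C$ for positive universal constants, and $P^A_\mu=\mathbf E_{v\sim\mu}[P_v^A]$. For $|\rho|\le1$, let $U_\rho f(a,y)=\mathbf E_Z[f(\rho a+\sqrt{1-\rho^2}Z,y)]$. These operators are self-adjoint with respect to $A_0$, and $U_\rho U_{\rho'}=U_{\rho\rho'}$.

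**Basics of the Mehler Kernel.** Let $h_j$ be the normalized Hermite polynomials. Their three-term recurrence gives $|h_j(a)|\le(1+|a|)^j$. For $|\rho|<1$ and $r=\sqrt{1-\rho^2}$, the Mehler kernel is

$$M_\rho(a,b)=\frac1r\,e^{\frac{a^2}2-\frac{(a-\rho b)^2}{2r^2}}=\frac1r\,e^{\frac{\rho(a^2+b^2)}{2(1+\rho)}-\frac{\rho(a-b)^2}{2r^2}}=\sum_{j\ge0}\rho^jh_j(a)h_j(b).\tag{2}$$

Note that $M_{-\rho}(a,b)=M_\rho(a,-b)$. The density of $A_\rho$ with respect to $A_0$ is

$$p_\rho(a,y)=\mathbf E_{(b,y)\sim A}[M_\rho(a,b)\mid y].$$

It is at most $e^{a^2/2}/r$, it is continuous in $\rho$, and $U_sp_\rho=p_{s\rho}$.

**Fact 2.1 (Maximal Inequality [Muc69]).** *For $h\in L^1(\mathcal N_1)$ and $\lambda>0$, we have $\mathcal N_1\{\sup_{|s|<1}|U_sh|>\lambda\}\le C\|h\|_1/\lambda$.*

This is usually stated for $s\ge0$, and negative $s$ follows by reflection. We also need a standard step in SQ lower bounds (see [Fel17]).

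**Lemma 2.2.** *If $Q_\tau(A,\pi)\le q$ and $d_{\rm TV}(\pi,\pi')\le1/6$, then some probability measure $\mu\le12q\,\pi'$ satisfies $d_{\rm TV}(P^A_\mu,P_0)\ge\tau/2$.*

*Proof.* Consider the oracle that answers $\mathbf E_{P_0}[f]$ whenever this is valid. With probability at least $1/3$ over the coins and $v\sim\pi$, some query $f$ of the run on $P_0$ must have $|\mathbf E_{P_v^A}[f]-\mathbf E_{P_0}[f]|>\tau$. Under $\pi'$ this probability is at least $1/6$. Fixing the coins, the query and the sign of the difference gives a set of $\pi'$-measure at least $1/(12q)$. Let $\mu$ be $\pi'$ conditioned on this set. ∎

## 3 SQ Complexity of NGCA: Proof of Theorem 1.5

Call a pair $(\rho,\beta)\in[0,1)\times(0,1]$ *admissible* if $\Delta(\rho,\beta)\ge\eta/\ell(\beta)$. The core of the lower bound is the following statement.

**Proposition 3.1.** *Let $\epsilon\in(0,1)$, $B\ge1$, $\Pr_A[|a|\ge B]\le\epsilon$ and $\eta\le c_0\epsilon^{5/2}e^{-B^2}$, where $c_0$ is a small universal constant. Suppose that a probability measure $\mu$ satisfies*
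$$\mu(\mathrm{Cap}(u,\rho))\le12\eta\,\beta/\ell(\beta)$$
*for all $u$ and all admissible $(\rho,\beta)$. Then $d_{\rm TV}(P^A_\mu,P_0)\le3\sqrt\epsilon$.*

*Proof of Theorem 1.5(ii).* Suppose that $q=Q_\tau(A,S)<\eta\,\mathcal C^*_\eta(A,S)$, and put $H=q/\eta$. We claim that some prior $\pi$ on $S$ satisfies

$$\pi(\mathrm{Cap}(u,\rho))\le\frac{\beta}{H\ell(\beta)}\qquad\text{for all $u$ and all admissible }(\rho,\beta).\tag{3}$$

This is Frostman's lemma for weighted covers (cf. [How95]). Caps are open, so each constraint defines a weakly closed set of priors. Since $S$ is compact, it suffices to satisfy finitely many constraints, given by caps $K_i$ with costs $c_i=\beta_i/\ell(\beta_i)$.

The points of $S$ have only finitely many membership patterns in these caps. If the constraints are infeasible, the minimax theorem gives a probability vector $\lambda$ with $\sum_i\lambda_i\mathbf 1_{K_i}/c_i\ge1/H$ on $S$. The weights $w_i=H\lambda_i/c_i$ then form a cover of cost $H<\mathcal C^*_\eta(A,S)$, which is impossible. This proves (3).

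Lemma 2.2 gives $\mu\le12q\pi$ with $d_{\rm TV}(P^A_\mu,P_0)\ge\tau/2$. By (3), Proposition 3.1 applies with $\epsilon=\tau^2/49$ and bounds this distance by $3\tau/7$, a contradiction. ∎

We prove Proposition 3.1 in the next two subsections, and then turn to the algorithm.

### 3.1 Reduction to One Dimension

Let $\psi(z)=(z-1)/(z+1)$ for $z\ge0$. This function is concave and increasing, and $\psi(z)\le\min\{1,(z-1)/2\}$. If $D$ has density $G$ with respect to $P_0$, then

$$d_{\rm TV}(D,P_0)^2\le\frac12\,\mathbf E_{P_0}\Big[\frac{(G-1)^2}{G+1}\Big]=\mathbf E_D[\psi(G)].\tag{4}$$

The inequality is Cauchy–Schwarz. The equality follows from $G\psi(G)-\frac{G-1}2=\frac{(G-1)^2}{2(G+1)}$.

Call $A$ *smoothed* if $A=A'_\varrho$ for some $A'$ and some $\varrho\in(0,1)$. In that case $p_\rho$ is defined and continuous on the closed range $\rho\in[-1,1]$.

**Lemma 3.2.** *If $A$ is smoothed, then for every prior $\mu$,*
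$$d_{\rm TV}(P^A_\mu,P_0)^2\le\mathbf E_{v\sim\mu}\,\mathbf E_{(a,y)\sim A}\Big[\psi\Big(\mathbf E_{u\sim\mu}\big[p_{\langle u,v\rangle}(a,y)\big]\Big)\Big].$$

*Proof.* The density of $P_\mu^A$ is $G(x,y)=\mathbf E_{u\sim\mu}[p_1(\langle u,x\rangle,y)]$. Under $P^A_v$, conditioned on $(a,y)$, the variable $\langle u,x\rangle$ is distributed as $\rho a+\sqrt{1-\rho^2}Z$ with $\rho=\langle u,v\rangle$. Hence the conditional mean of $G$ is $\mathbf E_u[p_{\langle u,v\rangle}(a,y)]$. Apply (4) and the conditional Jensen inequality. ∎

The next lemma turns a set on which some $p_\rho$ is large into a test.

**Lemma 3.3 (From Large Densities to Small Tests).** *Let $\kappa\in(0,1)$, $\Lambda>0$ and $B\ge1$. Put $p^*=\sup_{|\rho|\le\kappa}p_\rho$ and*
$$E=\{(a,y):|a|<B,\ p^*(a,y)>1+\Lambda\}.$$
*There is a Borel set $F\subseteq\mathbb R^2$ such that, for a universal $C_1\ge1$,*
$$A_\kappa(F)\ge\frac{A(E)}2\qquad\text{and}\qquad A_0(F)\le\frac{C_1e^{B^2}\,d_{\rm TV}(A_\kappa,A_0)}{\Lambda\min\{1,\sqrt\Lambda\}}.$$

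*Proof.* Let $r=\sqrt{1-\kappa^2}$. For $|\rho|\le\kappa$, the function $a\mapsto M_\rho(a,b)e^{a^2/(2r^2)}$ is log-convex by (2). Averages and suprema preserve log-convexity, so $p^*(a,y)e^{a^2/(2r^2)}$ is log-convex in $a$. It is finite, hence continuous, and so each fiber $E_y$ is open.

Define $F$ by its fibers $F_y=\kappa E_y+(-r,r)$. The rational points of $E_y$ give the same fibers, so $F$ is Borel. Since $\Pr[|Z|<1]\ge1/2$, we have $A_\kappa(F)\ge A(E)/2$.

Fix $y$ and choose a maximal $r$-separated subset of $E_y$, of size $N_y$. Then $F_y$ is covered by $N_y$ intervals of length $4r$, so

$$\mathcal N_1(F_y)\le4rN_y.\tag{5}$$

Put $s_0=\frac r2\min\{1,\sqrt\Lambda\}$. For $a\in E_y$ and $0<s<s_0$, log-convexity gives

$$\max_\pm p^*(a\pm s,y)\ge p^*(a,y)\,e^{-s^2/(2r^2)}>(1+\Lambda)\Big(1-\frac{\min\{1,\Lambda\}}8\Big)>1+\frac\Lambda2.$$

Thus $\{p^*(\cdot,y)>1+\Lambda/2\}$ has Lebesgue measure at least $s_0$ in each of $N_y$ disjoint intervals. These intervals lie in $[-B-\frac12,B+\frac12]$, where the Gaussian density is at least $ce^{-B^2}$.

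On the other hand, $p_\rho-1\le U_{\rho/\kappa}(p_\kappa-1)_+$ for $|\rho|\le\kappa$. Fact 2.1 therefore yields

$$c\,e^{-B^2}s_0N_y\le\frac{C}{\Lambda}\,\big\|(p_\kappa(\cdot,y)-1)_+\big\|_{L^1(\mathcal N_1)}.$$

Substitute this into (5) and average over $y$. The last norm averages to $d_{\rm TV}(A_\kappa,A_0)$. ∎

### 3.2 Proof of Proposition 3.1

We may assume that $A$ is smoothed and that $\Pr_A[|a|\ge B]\le2\epsilon$. Indeed, replacing $A$ by $A_\varrho$ does not increase $\Delta$, because a test $f$ for the latter gives a test $U_\varrho f$ for the former. So the hypothesis on $\mu$ persists. As $\varrho\uparrow1$, the tail bound $2\epsilon$ eventually holds and $P^{A_\varrho}_\mu\to P_\mu^A$ weakly. Total variation distance is lower semicontinuous under weak convergence.

**Choice of scales.** For $j\ge0$, let $\kappa_j$ be the infimum of all $\rho$ for which $(\rho,2^{-j})$ is admissible. Put $\kappa_j=1$ if there is none. The set $\mathrm{Cap}(v,\kappa_j)$ is either empty or an increasing union of caps to which the hypothesis applies. Hence

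$$\mu(\mathrm{Cap}(v,\kappa_j))\le\frac{12\eta\,2^{-j}}{(j+1)^2}\qquad\text{for all }v.\tag{6}$$

Set $\Lambda_0=\epsilon$ and $\Lambda_j=C_1e^{B^2}2^j/\epsilon$ for $j\ge1$, and define

$$E_j=\Big\{(a,y):|a|<B,\ \sup_{|\rho|\le\kappa_j}p_\rho(a,y)>1+\Lambda_j\Big\}.$$

**The sets $E_j$ have small mass.** If $\kappa_j=0$, then $E_j$ is empty. Otherwise take $0<\kappa<\kappa_j$, and let $E,F$ be given by Lemma 3.3 with $\Lambda=\Lambda_j$.

- For $j=0$ we have $d_{\rm TV}(A_\kappa,A_0)=\Delta(\kappa,1)<\eta$. Thus
$$A(E)\le2\big(A_0(F)+\eta\big)\le2\big(C_1e^{B^2}\epsilon^{-3/2}+1\big)\eta\le2\epsilon.$$
- For $j\ge1$ we have $A_0(F)\le\epsilon2^{-j}$. Since $(\kappa,2^{-j})$ is not admissible,
$$A(E)\le2A_\kappa(F)\le2\epsilon2^{-j}+2\eta/(j+1)^2.$$

By continuity in $\rho$, the sets $E$ increase to $E_j$ as $\kappa\uparrow\kappa_j$. Summing over $j$ gives $A(\bigcup_jE_j)\le6\epsilon$.

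**The remaining points.** Fix $v$, and fix $(a,y)\notin\bigcup_jE_j$ with $|a|<B$. By (6), for $\mu$-almost every $u$ there is a least $j$ with $|\langle u,v\rangle|\le\kappa_j$. For this $j$ we have $p_{\langle u,v\rangle}(a,y)\le1+\Lambda_j$. If $j\ge1$, then also $u\in\mathrm{Cap}(v,\kappa_{j-1})$. Therefore

$$\mathbf E_{u\sim\mu}[p_{\langle u,v\rangle}(a,y)]\le1+\epsilon+\sum_{j\ge1}\frac{12\eta\,2^{1-j}}{j^2}\cdot\frac{C_1e^{B^2}2^j}{\epsilon}\le1+2\epsilon.$$

At these points the integrand in Lemma 3.2 is at most $\epsilon$. The other points have $A$-mass at most $8\epsilon$, and $\psi\le1$. Hence $d_{\rm TV}(P^A_\mu,P_0)^2\le9\epsilon$. ∎

### 3.3 The Algorithm

*Proof of Theorem 1.5(i).* Take a cover as in the definition of $\mathcal C_\eta$, of finite cost $H$. For each $i$, choose $f_i:\mathbb R^2\to[0,1]$ with $\mathbf E_{A_0}[f_i]\le\beta_i$ and $\mathbf E_{A_{\rho_i}}[f_i]-\mathbf E_{A_0}[f_i]\ge0.9\eta$.

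**Tests for one cap.** Let $J=\lceil CB/\eta\rceil$. For each $s=\pm(\rho_i+m(1-\rho_i)/J)$, with $m\in\{0,\dots,J\}$, define

$$f_{i,s}(x,y)=U_sf_i(\langle u_i,x\rangle,y).$$

Its mean under $P_0$ is $\mathbf E_{A_0}[f_i]\le\beta_i$. Its mean under $P^A_v$ is $\mathbf E_{A_{\rho'}}[f_i]$, where $\rho'=s\langle u_i,v\rangle$.

If $v\in\mathrm{Cap}(u_i,\rho_i)$, then some $s$ gives $|\rho'-\rho_i|\le(1-\rho_i)/J$. For $|a|\le B$, compare $\mathcal N(\rho'a,1-\rho'^2)$ with $\mathcal N(\rho_ia,1-\rho_i^2)$. Their means differ by at most $B/J$ standard deviations, and their variance ratio is within $2/J$ of $1$. Hence

$$d_{\rm TV}(A_{\rho'},A_{\rho_i})\le\eta/4+O(B/J)\le0.4\eta.$$

So $f_{i,s}$ has advantage at least $\eta/2$ under $P_v^A$.

**Merging the tests.** Select each index $i$ independently with probability $\min\{1,3w_i\}$, and list all $2J+2$ tests of each selected index. A given $v\in S$ lies in a selected cap with probability at least $1-e^{-3}$. By Markov's inequality, the $P_0$-means of the listed tests sum to at most $30(2J+2)H$ with probability at least $0.9$. If the sum is larger, output $H_0$ without querying.

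Query each test of $P_0$-mean above $\eta/16$ on its own. Group the others greedily, closing a group as soon as its total mean exceeds $\eta/16$. The last group may be infinite. Query the pointwise supremum of each group, whose $P_0$-mean is at most $\eta/8$. This uses at most $1+O(JH/\eta)$ queries.

If $v$ lies in a selected cap, then some query has advantage at least $3\eta/8$. Output $H_1$ exactly when some answer differs from its $P_0$-mean by more than $\eta/8$. The error probability is at most $0.1+e^{-3}$. Letting $H\downarrow\mathcal C_\eta(A,S)$ completes the proof. ∎

*Proof of Corollary 1.6.* Apply Theorem 1.5(ii) with $B^2=O_K(\log(1/\tau))$ and $\eta_1=\tau^{O_K(1)}$. By Cauchy–Schwarz and data processing, $\Delta(\rho,\beta)\le\sqrt{X\beta}$. Every pair that is admissible for $\eta_1$ therefore has $\ell(\beta)\le L$, where $L=O(\log^2((X+3)/\eta_1))$. Thus $\mathcal C^*_{\eta_1}\ge\mathcal C_\eta/L$ for every $\eta\le\eta_1/L$, which gives the lower bound. The upper bound is Theorem 1.5(i) with $B=O_K(\sqrt{\log(1/\eta)})$, for small enough $\eta$. ∎

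## 4 Moment Matching: Proof of Theorem 1.7

Put $B^2=1/(8\gamma)$ and $\tau_0=(d/B^2)^{d/2}=\tau/8\le1/2$. Let $A'$ be $A$ conditioned on $[-B,B]$. Since $\mathbf E_A[a^d]\le d^{d/2}$, we have $d_{\rm TV}(A,A')\le\tau_0$ and $A'\le2A$. Define

$$\Gamma(\rho)=\mathbf E_{a,b\sim A'}[M_\rho(a,b)].$$

**Small correlations.** For $1\le j\le d$ we have $\mathbf E_A[h_j]=0$, so

$$|\mathbf E_{A'}[h_j]|\le2\,\mathbf E_A\big[(2|a|)^j\mathbf 1\{|a|>B\}\big]\le2(2B)^j\tau_0.$$

For $j>d$,

$$|\mathbf E_{A'}[h_j]|\le2\cdot2^jB^{j-d}\,\mathbf E_A\big[\max\{1,|a|\}^d\big]\le4(2B)^j\tau_0.$$

Since $4B^2\gamma=1/2$, the series in (2) gives $\Gamma(\rho)\le1+16\tau_0^2$ for $|\rho|\le\gamma$.

**Large correlations.** With $r=\sqrt{1-\rho^2}$, the second formula in (2) gives

$$\Gamma(\rho)\le\frac{e^{B^2|\rho|}}{r}\,\sup_{z\in\mathbb R}\mathbf E_{b\sim A'}\big[e^{-|\rho|(z-b)^2/(2r^2)}\big]\le CKe^{|\rho|/\gamma}r^{t-1}.$$

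For $|\rho|\ge1/2$, the last step follows by splitting the line into intervals of length $r$. For $|\rho|<1/2$ it is immediate. Altogether,

$$\Gamma(\rho)\le1+16\tau_0^2+CK\,\mathbf 1\{|\rho|>\gamma\}\,e^{|\rho|/\gamma}(1-\rho^2)^{-(1-t)/2}.\tag{7}$$

**Conclusion.** Let $q=Q_\tau(A,\pi)$ and take $\mu\le12q\pi'$ from Lemma 2.2. Then $d_{\rm TV}(P_\mu^{A'},P_0)\ge\tau/2-\tau_0=3\tau_0$. Lemma 3.2 and $\psi(z)\le(z-1)/2$ give

$$d_{\rm TV}\big(P_\mu^{A'_\varrho},P_0\big)^2\le\tfrac12\big(\mathbf E_{u,v\sim\mu}[\Gamma(\varrho^2\langle u,v\rangle)]-1\big).$$

The right side of (7) is nondecreasing in $|\rho|$. Letting $\varrho\uparrow1$, we obtain

$$9\tau_0^2\le8\tau_0^2+CK(12q)^2\,\mathcal E_{\gamma,t}(\pi').$$

Rearranging proves the theorem. ∎

## Appendix A: Omitted Details on Applications

In A.1 and A.2 we take $\gamma=n^{-1/2+2\delta}$. By Theorem 1.7, the bound (1) follows once we show $\mathcal E_{\gamma,t}\le e^{-\Omega(n^{4\delta})}$. The uniform prior satisfies this, since for it

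$$\mathcal E_{\gamma,t}\le C\sqrt n\int_\gamma^1e^{\rho/\gamma}(1-\rho^2)^{(n-4)/2}\,d\rho=e^{-\Omega(n\gamma^2)}.\tag{8}$$

We use three classical results.

**Fact A.1.**

*(a) (Frostman [Mat95, Ch. 8].) If $T$ is compact and $0<s<\dim_HT$, then some probability measure on $T$ has $\mathbf E\|u-v\|^{-s}<\infty$.*

*(b) (Besicovitch–Federer [Mat95, Ch. 18].) A purely unrectifiable Borel set of finite length projects to a null set on almost every line through the origin.*

*(c) ([Fal97, Ch. 2].) For a Borel probability measure $\lambda$ on $\mathbb R^j$, the set of $z$ with $\liminf_{r\to0}\frac{\log\lambda(\mathrm{Ball}(z,r))}{\log r}=0$ has Hausdorff dimension zero.*

### A.1 Proof of Theorem 1.8

**Part (i).** We prove this for every $S$ with $\dim_HS<1-t$. Let $Y$ be the given set, and choose $s$ with $\dim_HS<s<1-t$. For small $r$ and $\rho=\sqrt{1-r^2}$, the set $F=\rho Y+(-r,r)$ has Lebesgue measure at most $r^s$, while $A_\rho(F)\ge0.68\alpha$. Hence $\Delta(\rho,r^s)\ge\alpha/2$.

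The cap $\mathrm{Cap}(u,\rho)$ contains all unit vectors at distance less than $r$ from $u$. Since $S$ has zero $s$-dimensional Hausdorff measure, $\mathcal C_{\alpha/2}(A,S)=0$. Theorem 1.5(i) applies.

**Part (ii).** By Fact A.1(a), there is a prior $\pi_T$ on $T$ with $\mathbf E\|u-v\|^{-(1-t)}<\infty$. Restrict it to a piece of diameter at most $1$, on which $\sqrt{1-\langle u,v\rangle^2}\ge\|u-v\|/2$. Let $\pi$ be the average of its $N$ images.

Over the randomness of the $W_i$, points drawn from different copies are independent and uniform. By (8),

$$\mathbf E_W[\mathcal E_{\gamma,t}(\pi)]\le e^{-\Omega(n^{4\delta})}+O(e^{1/\gamma}/N)=e^{-\Omega(n^{4\delta})}.$$

Markov's inequality finishes the proof.

**Part (iii), upper bounds.** Let the atom be at $a_0$. As in part (i),

$$\Delta(\sqrt{1-r^2},r)\ge\alpha/2\qquad\text{for small }r.\tag{9}$$

Since $T$ has finite length, $\mathcal C_{\alpha/2}(A,S_n)=O(N)$, and so $Q_{\alpha/16}=O(N)$.

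Now let $T$ be purely unrectifiable. We claim that the closed set

$$Y=\{x\in\mathbb R^k:\langle v,x\rangle=a_0\text{ for some }v\in T\}$$

is null. If $a_0\ne0$, then $s\omega\in Y$ means that $a_0/s$ lies in the projection of $T$ onto $\omega$. The claim follows from Fact A.1(b) in polar coordinates.

If $a_0=0$, split $T$ into finitely many pieces, on each of which some coordinate, say $v_1$, has constant sign and is bounded away from zero. The map $v\mapsto w=(v_2,\dots,v_k)/v_1$ is bi-Lipschitz there, so it preserves finite length and pure unrectifiability. The equation becomes $x_1=-\langle w,(x_2,\dots,x_k)\rangle$. Fact A.1(b) and Fubini's theorem give the claim.

The indicator of $\bigcup_i\{x:W_i^\top x\in Y\}$ has mean $0$ under $H_0$ and at least $\alpha$ under $H_1$.

**Part (iii), lower bound.** By a union bound, with probability $1-o(1)$,

$$\|W_i^\top W_j\|\le n^{-1/5}\qquad\text{for all }i\ne j.\tag{10}$$

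Choose a compactly supported $A'$ with $d_{\rm TV}(A,A')\le\tau/4$. Define $\Gamma$ as in Section 4, and note that $\Gamma(\rho)\to1$ as $\rho\to0$.

Since $T$ is not purely unrectifiable, there are a $C^1$ curve $v(\theta)$ in $\mathbb S^{k-1}$ and a bounded set $\Theta$ of positive measure on which $v(\theta)\in T$ and $v'(\theta)\ne0$. Let $\pi_T$ be the law of $v(\theta)$ for $\theta$ uniform on $\Theta$.

For fixed $a$, consider the map

$$(\theta,g)\mapsto av(\theta)+g-\langle g,v(\theta)\rangle v(\theta).$$

Its $g$-derivative has range $v(\theta)^\perp$. Its $\theta$-derivative has inner product $-\langle g,v'(\theta)\rangle$ with $v(\theta)$. So the map is a submersion at almost every point of $\Theta\times\mathbb R^k$. It follows that, in $\mathbb R^k$, the mixture $P^{A'}_{\pi_T}$ has a Borel density $G_T$ with respect to $\mathcal N_k$.

Let $\epsilon=\tau^2/64$. For a large enough constant $L$, the directions $v$ with $P_v^{A'}(G_T>L)\le\epsilon$ have $\pi_T$-mass at least $1/2$. Condition $\pi_T$ on these directions, and let $\pi$ be the average of its $N$ images. If $q$ queries suffice, Lemma 2.2 gives $\mu\le12q\pi$ with $d_{\rm TV}(P_\mu^{A'},P_0)\ge\tau/4$.

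Write the density of $P_\mu^{A'}$ as $G=\sum_iG_i$, where $G_i$ comes from the $i$-th copy and has mass $m_i$. Then $G_i(x)\le(24q/N)\,G_T(W_i^\top x)$ almost everywhere, so

$$\sum_i\mathbf E_{P_0}\big[G_i\min\{1,G_i\}\big]\le\epsilon+24qL/N.$$

After smoothing $A'$ by $\varrho$, the densities for directions $u$ and $v$ have inner product $\Gamma(\varrho^2\langle u,v\rangle)$. The smoothed $G_i$ converge to $G_i$ in $L^1$ as $\varrho\uparrow1$. So (10) and Fatou's lemma give $\mathbf E_{P_0}[G_iG_j]\le(1+o(1))m_im_j$ for $i\ne j$. Finally,

$$\psi(G)\le\tfrac12(G-G_i-1)+2\min\{1,G_i\}.$$

Multiply by $G_i$, integrate, sum over $i$, and use (4). This yields

$$\tau^2/16\le o(1)+2\epsilon+48qL/N,$$

so $q=\Omega(N)$. ∎

### A.2 Proof of Theorem 1.9

If $\nu$ is thin, then $\pi_n$ is carried by a set of dimension zero, because $z\mapsto z/\|z\|$ is locally Lipschitz. The proof of Theorem 1.8(i) applies with $t=0$.

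Otherwise, some $\lambda=\nu^{\otimes j}$ is not carried by a set of dimension zero. By Fact A.1(c), there are $s,r_0>0$ and a set $Y$ of positive measure such that $\lambda(\mathrm{Ball}(z,r))\le r^s$ for all $z\in Y$ and $r\le r_0$. The conditional law $\lambda_Y$ then gives mass $O(r^s)$ to every ball of radius $r$.

Split $z\sim\nu^{\otimes n}$ into blocks of length $j$, and put $m=\lceil3/s\rceil$. With probability $1-o(1)$, at least $m$ blocks lie in $Y$ and $\|z\|^2\ge n\,\mathrm{Var}(\nu)/2$. Let $\pi'$ be the law of $v=z/\|z\|$ conditioned on this event. Fix a unit vector $u$ and put $\rho=\langle u,v\rangle$.

Let $I$ consist of the first $m$ blocks that lie in $Y$. Given which blocks lie in $Y$, we have $z_I\sim\lambda_Y^{\otimes m}$. This law has bounded support and gives mass $O(r^3)$ to $r$-balls. It therefore gives mass $O(r^2)$ to the $r$-neighborhood of any line. Conditioning on the norm costs only a constant factor overall. Since

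$$\sqrt{1-\rho^2}\ge\mathrm{dist}(z_I,\mathbb Ru_I)/\|z\|,$$

we get $\mathbf E[(1-\rho^2)^{-3/4}]=O(n^{3/4})$.

Hoeffding's inequality gives $\Pr[|\rho|>x]\le4e^{-\Omega(nx^2)}$. By Hölder's inequality with exponents $3/2$ and $3$,

$$\mathcal E_{\gamma,0}(\pi')\le O(\sqrt n)\Big(\sum_{i\ge1}e^{3(i+1)-\Omega(n\gamma^2i^2)}\Big)^{1/3}=e^{-\Omega(n^{4\delta})}.\qquad∎$$

### A.3 Proof of Theorem 1.10

Choose a uniformly random support of size $k$, fill it with independent uniform entries from $[1,2]$, and normalize. Call the resulting prior $\pi$.

Two independent supports share exactly $j$ coordinates with probability at most $(k^2/n)^j$. In that case $0\le\rho\le4j/k$.

A uniform point of $[1,2]^3$ has expected inverse distance $O(1)$ to any line. Applying this to three nonzero coordinates of the second vector before normalization gives $\mathbf E[(1-\rho^2)^{-1/2}\mid\text{supports}]\le C\sqrt k$. With $\gamma=4J/k$, we obtain

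$$\mathcal E_{\gamma,0}(\pi)\le C\sqrt k\sum_{j>J}e^{j/J}(k^2/n)^j=O\big(\sqrt k\,(k^2/n)^J\big).$$

Theorem 1.7 with $t=0$ and $K=1$ completes the proof. ∎

### A.4 An Efficiently Computable Query

Let $A$ have an atom of constant mass $\alpha$ at $0$, and let $v$ be proportional to $z^*\in\mathbb Z^n$ with $\|z^*\|_\infty\le2^b$. Given $x$, run the LLL algorithm on the lattice

$$\Big\{\Big(z,\ \sum_iz_i\lfloor Lx_i\rfloor\Big):z\in\mathbb Z^n\Big\}.$$

Output $1$ if it returns a nonzero vector of norm at most $R=2^{n/2}\cdot2n2^b$, and $0$ otherwise.

If $\langle v,x\rangle=0$, then $z^*$ gives a lattice vector of norm at most $2n2^b$. LLL approximates the shortest vector within a factor $2^{n/2}$, so the output is $1$. Under $H_0$, a union bound over $z$ shows that the output is $1$ with probability at most $(2R+1)^n(n+1)R/L$. For a suitable $L=2^{O(n(n+b))}/\alpha$, the query has advantage at least $\alpha/2$.

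## Appendix B: The Gap in Theorem 1.5 Is Necessary

Let $A$ be uniform on $\{\pm1\}$, fix $\eta\le1/4$, and let $S_n$ be as in Theorem 1.8.

**The upper bound fails with $\mathcal C^*$ in place of $\mathcal C$.** Let $T$ be an arc. By (9), covering $S_n$ by $O(N/r)$ caps of radius $r$ gives $\mathcal C^*_\eta(A,S_n)=O(N/\ell(r))$. Letting $r\to0$ shows that $\mathcal C^*_\eta(A,S_n)=0$. Yet $Q_\tau(A,S_n)=\Omega(N)$ for every fixed $\tau\le1/32$, by Theorem 1.8(iii).

**The lower bound fails with $\mathcal C$ in place of $\mathcal C^*$.** Let $T\subset\mathbb S^2$ be a bi-Lipschitz copy of the four-corner Cantor set. It has finite length and is purely unrectifiable, so $Q_{1/32}(A,S_n)=1$. It also carries a probability measure that gives mass $O(r)$ to $r$-balls. Let $\pi$ be the average of the $N$ images of this measure.

Suppose that $\Delta(\rho,\beta)\ge\eta$, and put $r=\sqrt{1-\rho^2}$. Since $p_\rho\le\sqrt e/r$, we have $\beta\ge c\eta r$. Since $d_{\rm TV}(A_\rho,A_0)=O(\rho)$, we have $\rho\ge c\eta$.

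If $\mathrm{Cap}(u,\rho)$ meets $m$ copies of $T$, sum one suitably signed point from each. By (10), $m\rho\le(m+m^2n^{-1/5})^{1/2}$, so $m=O(\eta^{-2})$ for large $n$. Hence

$$\pi(\mathrm{Cap}(u,\rho))=O\Big(\frac{r}{\eta^2N}\Big)=O\Big(\frac{\beta}{\eta^3N}\Big).$$

Integrating any cover against $\pi$ gives $\mathcal C_\eta(A,S_n)=\Omega(\eta^3N)$, although one query suffices.
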